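# On the Graphs with No Two-Connected Planar Spanning Subgraph

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Simone and Jünger obtained facets of the two-connected planar spanning subgraph polytope from two-connected graphs that have no two-connected planar spanning subgraph. We ask how dense such a graph can be. Its independence number is at least nine and, if its order $n$ is sufficiently large, its minimum degree is at most $(n+3)/9$. Both bounds are attained. We determine all such graphs with independence number nine and, for fixed $\varepsilon>0$ and large $n$, all those with minimum degree at least $(1/10+\varepsilon)n$. As a consequence, we list all facets $x(F)\ge 1$ in which $F$ contains no $K_{10}$ and the complement of $F$ is two-connected.

**Keywords:** Planar graphs, two-connected graphs, independence number, minimum degree, facets.

## 1 Introduction

Graphs are finite and simple, and a two-connected graph has at least three vertices. We write $n$, $\alpha(G)$ and $\delta(G)$ for the order, independence number and minimum degree of $G$. For a path $T$, $|T|$ is its number of edges and $xTy$ is its subpath from $x$ to $y$. If the interior vertices of $T$ have degree two in $H$, then $H-T$ arises by deleting the edges and interior vertices of $T$. An *ear* of $H$ is a path of positive length that meets $H$ in its two ends only. Adding an ear preserves two-connectivity, and a two-connected graph can be built by ears from any of its two-connected subgraphs. In a two-connected graph, any two vertices, and any two edges, lie on a common cycle.

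Let $P(K_n)$ be the convex hull of the incidence vectors of the two-connected planar spanning subgraphs of $K_n$. This polytope was introduced by Mutzel [9] for use in graph drawing. Call a two-connected graph an *obstruction* if it has no two-connected planar spanning subgraph. If $F$ is the set of non-edges of an obstruction, then $x(F)\ge1$ is valid for $P(K_n)$, although it follows neither from planarity nor from two-connectivity alone. De Simone and Jünger [5] found two families of facets of this kind. Their obstructions arise from $K_5$ and $K_{3,3}$ by turning each subdivided edge into a clique.

These examples are dense. Those built on $K_{3,3}$ have independence number nine, and their minimum degree can be as large as $\lfloor (n+3)/9\rfloor$. Is any obstruction denser, and are there others equally dense?

We have not found this question in the literature. The theorems of Chvátal and Erdős [4] and of Dirac [6] give a Hamilton cycle in a two-connected graph with $\alpha\le2$ or $\delta\ge n/2$. Kühn, Osthus and Taraz [7] and Allen, Skokan and Würfl [1] found planar subgraphs with $2n-O(1)$ edges under a linear degree condition, but did not require them to be two-connected. Bessy and Thomassé [2] bounded the size of a smallest strong spanning subgraph of a strong digraph in terms of $n$ and $\alpha$. An undirected bound of that type cannot force planarity beyond $\alpha=4$, since $K_{2,5}$ already needs $n+3$ edges, as many as a subdivision of $K_{3,3}$.

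We shall show that a two-connected graph has a two-connected planar spanning subgraph if $\alpha\le8$, or if $n$ is large and $\delta\ge(n+4)/9$. The first assertion is a case of a theorem that applies to every value of $\alpha$ (Section 2). We then determine all obstructions with $\alpha=9$ (Section 3) and, for large $n$, all those with $\delta\ge(1/10+\varepsilon)n$ (Section 4). The maximal ones form ten families, of which one appears in [5], and all ten give facets (Section 5).

## 2 Subgraphs with few removable threads

Let $H$ be two-connected. A *branch vertex* is a vertex of degree at least three. A *thread* is a path whose ends are branch vertices and whose interior vertices are not. Unless $H$ is a cycle, its threads partition its edges. A thread $T$ is *removable* if $H-T$ is two-connected. Let $\rho(H)$ be the number of removable threads, and set $\mu(H)=|E(H)|-|V(H)|+1$. We shall use the following test.

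(R) *If the interior vertices of a path $T$ have degree two in $H$, and its ends lie on a common cycle of $H-T$, then $H-T$ is two-connected.*

Indeed, a cutvertex of $H-T$ would have to separate the ends of $T$.

**Lemma 1** *If $J$ is a two-connected subgraph of a two-connected graph $H$, then $\rho(H)\ge\rho(J)+\mu(H)-\mu(J)$.*

**Proof.** We may assume that $H$ arises from $J$ by adding one ear $P$, with ends $x,y$. Since $P$ is a removable thread of $H$, it suffices to find another inside each removable thread $T$ of $J$. If neither $x$ nor $y$ is interior to $T$, take $T$. Otherwise, if both lie on $T$, take $xTy$. In the remaining case, say $x$ is interior to $T$ and $y\notin T$; take either of the two parts into which $x$ cuts $T$. Each time, deleting the chosen thread from $H$ leaves $J-T$ with one ear added. ∎

Removable threads play the role of the leaves of a spanning tree. The next theorem is modelled on the classical fact that a spanning tree with the fewest leaves is a path or has pairwise nonadjacent leaves.

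**Theorem 1** *Every two-connected graph $G$ has a two-connected spanning subgraph $H$ and an independent set that contains an interior vertex of each removable thread of $H$. In particular, $\rho(H)\le\alpha(G)$.*

**Proof.** Put $w(T)=1-2^{-|T|}$, and let $\Phi(H)$ be the sum of $w(T)$ over the removable threads of $H$. Choose a two-connected spanning subgraph $H$ with the fewest edges and, subject to this, with $\Phi(H)$ minimum. We may assume that $H$ is not a cycle. By the first condition, every removable thread has an interior vertex.

Order the removable threads by nondecreasing length. If a vertex has degree three and its three threads are removable, call the last two of them the *rivals* at that vertex. We choose one end of each removable thread as its *root*, so that

(a) if the root of a thread has degree three, then so does its other end;

(b) no vertex is the root of both its rivals.

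To do so, first root every thread that has an end of degree at least four at such an end. Form a multigraph on the remaining removable threads, with one edge for each vertex of $H$ at which two of them are rivals. Its degrees are at most two, so it can be oriented with all indegrees at most one. A thread entered by the edge belonging to $v$ is rooted at its end other than $v$. The rest are rooted arbitrarily.

On each removable thread, select the neighbour of the root. We claim that the selected vertices are independent in $G$. Suppose that two of them, $u$ and $u'$, are adjacent. Let $P,P'$ be their threads, with roots $a,a'$ and other ends $b,b'$. If $a=a'$ has degree three and the third thread $R$ at $a$ is removable, then by (b) one of $P,P'$ precedes $R$. In this case we choose the notation so that $|P'|\le|R|$.

The graph $H_1=H-au+uu'$ is $H-P$ with an ear added, so it is two-connected. Likewise, $H-a'u'+uu'$ is two-connected. The graph $H_2=H-au-a'u'+uu'$ has fewer edges than $H$, so it has a cutvertex $c$. Adding either $au$ or $a'u'$ makes $H_2-c$ connected. Hence $H_2-c$ has exactly two components, with vertex sets $X\ni a,a'$ and $Y\ni u,u'$, and

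$$a'u'\text{ is the only edge of }H_1\text{ between }X\text{ and }Y. \tag{1}$$

The vertex $c$ is not interior to $P$, since otherwise $a'u'$ would be a cut edge of $H-P$. Similarly, it is not interior to $P'$. Thus $uPb$ and $u'P'b'$ avoid $X$.

We shall obtain a contradiction by showing that $\Phi(H_1)<\Phi(H)$. The threads of $H_1$ at $u'$ are $P_1=u'uPb$, the path $u'P'b'$, and a thread $S$ beginning with $u'a'$. The first two contribute at most
$$w(P)+w(P')-2^{-|P'|}$$
to $\Phi(H_1)$. Let $T$ be any other removable thread of $H_1$, and put $J=H_1-T$.

*Case 1: $T=S$.* Since $H_2$ is not two-connected, $S$ is not a single edge. Hence $a=a'$ has degree three in $H$, and $S$ consists of $u'a$ and the third thread $R$ at $a$. The graph $H-R$ is a subdivision of $J$, so $R$ is removable in $H$. Moreover,
$$w(S)=w(R)+2^{-|R|-1}<w(R)+2^{-|P'|}.$$

*Case 2: $T\ne S$, and $a$ is not interior to $T$.* Then $T$ is a thread of $H$, and we show that it is removable in $H$. Take a cycle of $J$ through $uu'$ and the first edge of $u'P'b'$. It avoids $a'u'$, so by (1) it lies in $Y\cup\{c\}$. This gives a $u$–$u'$ path of $H-T$ inside $Y\cup\{c\}$.

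Since $J-c$ is connected, (1) also gives an $a$–$a'$ path of $J$ inside $X$. The two paths, with $ua$ and $a'u'$, form a cycle of $H-T$ through $u$ and $u'$. Applying (R) to the edge $uu'$ of $J+au$ shows that $H-T$ is two-connected.

*Case 3: $T\neq S$, and $a$ is interior to $T$.* Then $a$ has degree three in $H$, and $T$ is the union of two threads $T_1,T_2$ of $H$. We show that both are removable in $H$; note that $w(T)<1\le w(T_1)+w(T_2)$.

The vertex $c$ is not interior to $T$, since otherwise $a'u'$ would be a cut edge of $J$. So the interior of $T$ lies in $X$. Take a cycle of $H-P$ through $u'$ and $b$. It uses $u'a'$, runs through $X$ to $c$, and returns to $u'$ inside $Y\cup\{c\}$. Since $J-u'$ is connected, it contains an $a'$–$c$ path, which by (1) lies in $X\cup\{c\}$. Substitute this path for the part of the cycle from $a'$ to $c$. We obtain a cycle through $u'$ and $b$ in
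$$J-P_1=(H-P)-T,$$
so this graph is two-connected by (R).

By (a), $b$ has degree two in $H-P$. It still has degree at least two in $(H-P)-T$, so $b\notin T$. Therefore $H-T_1$ is $(H-P)-T$ with the ear $T_2\cup P$ added, and $T_1$ is removable. The same holds for $T_2$.

The removable threads of $H$ found in these cases differ from $P$ and $P'$, and none is used for two different $T$. Summing gives $\Phi(H_1)<\Phi(H)$. Since $H_1$ and $H$ have equally many edges, this is a contradiction. ∎

**Corollary 1** *Every two-connected graph $G$ has a two-connected spanning subgraph that contains no subdivision of a three-connected graph with more than $\alpha(G)$ edges. Every obstruction has $\alpha\ge9$, and if $\alpha=9$, then it has a spanning subdivision of $K_{3,3}$.*

**Proof.** Take $H$ as in Theorem 1. If $H$ contains a subdivision $J$ of a three-connected graph $K$, then $\rho(J)=|E(K)|$. Lemma 1 gives $\alpha(G)\ge|E(K)|$, with equality only if $H=J$. The second assertion now follows from Kuratowski's theorem [8]. ∎

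The bound is attained for every three-connected graph $K$. Subdivide each edge of $K$ and make each resulting path a clique. Then $\alpha=|E(K)|$, and every two-connected spanning subgraph contains a subdivision of $K$.

## 3 Obstructions arising from inflations of $K_{3,3}$

Let $K_{3,3}$ have classes $\{1,2,3\}$ and $\{4,5,6\}$. Take pairwise disjoint sets as follows: a nonempty set $C_{ij}=C_{ji}$ for each edge $ij$, and a set $B_i$ of one or three vertices, called a *joint*, for each vertex $i$. For each neighbour $j$ of $i$, choose a vertex $p_{ij}\in B_i$, these three vertices being distinct if $|B_i|=3$. An *inflation* is the graph obtained by making each of the following sets a clique:

- each joint;
- each set $C_{ij}\cup\{p_{ij},p_{ji}\}$;
- the union of all one-vertex joints.

An inflation has independence number nine. Up to symmetry, there are ten ways to choose the sizes of the joints. When all have size one, we get the graphs of [5, Theorem 2]. The same choice between one and three vertices occurs in the theorem of Watkins and Mesner [10] on cycles through three given vertices.

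A *frame* of a graph is a spanning subdivision of $K_{3,3}$. We denote its branch vertices by $v_i$ and its threads by $P_{ij}$. If $P_{ij}$ has an interior vertex, then the neighbour $t_{ij}$ of $v_i$ on it is a *tip at $v_i$*.

In an inflation, choose for each edge $ij$ a path $R_{ij}$ from $p_{ij}$ to $p_{ji}$ with interior $C_{ij}$. In each three-vertex joint, choose one vertex and join it to the other two. The result is a frame, which we call *standard*. Its branch vertices can be prescribed freely, one in each joint.

**Lemma 2** *Let $H$ be a subdivision of $K_{3,3}$ with a tip $t_{ij}$. Let $y$ be a vertex that is neither on $P_{ij}$ nor interior to a thread at $v_i$. Then $H-v_it_{ij}+t_{ij}y$ is planar and two-connected.*

**Proof.** The graph $H-P_{ij}$ is a subdivision of $K_4$, in which $v_i$ and $v_j$ lie inside two disjoint subdivided edges. The two faces at $v_j$ contain every vertex except those inside the subdivided edge through $v_i$. So the ear $v_jP_{ij}t_{ij}y$ can be drawn in one of them. ∎

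**Lemma 3** *Let $G^*$ be an inflation, and let $xy$ be a non-edge of $G^*$.*

(i) *$G^*$ is an obstruction, and $G^*+xy$ is not.*

(ii) *Fix the paths $R_{ij}$. Let $G_0$ consist of these paths and all edges inside the sets $B_i$ and $C_{ij}$. If neither $x$ nor $y$ is the first or last interior vertex of a path $R_{ij}$, then $G_0+xy$ is not an obstruction.*

**Proof.** The graph $G^*$ has a frame, so it is two-connected. Let $H$ be any two-connected spanning subgraph. Since $\{p_{ij},p_{ji}\}$ separates $C_{ij}$ from the other vertices, $H$ contains a $p_{ij}$–$p_{ji}$ path through $C_{ij}$. If $|B_i|=3$, then $p_{ij}$ has a neighbour in $H[B_i]$, since otherwise $p_{ji}$ would be a cutvertex. So $H[B_i]$ is connected. Thus $H$ has a $K_{3,3}$ minor, and $G^*$ is an obstruction.

Suppose that $x\in C_{ij}$. Take a standard frame in which $R_{ij}$ is a thread. The vertex $y$ is not on this thread, and by the symmetry between $i$ and $j$ we may assume that it is not interior to a thread at $v_i$. Reorder $R_{ij}$ by moving $x$ next to $v_i$, and apply Lemma 2. This gives a two-connected planar spanning subgraph of $G^*+xy$. Under the hypothesis of (ii), it lies in $G_0+xy$.

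It remains to treat the case in which $x$ and $y$ lie in joints. These joints are different, and one of them has three vertices. Say $x=p_{ij}$ and $|B_i|=3$; then $y\ne p_{ji}$. Take a standard frame in which $x$ is not a branch vertex, $p_{ji}$ is one, and so is $y$ unless $y\in B_j$. This frame lies in $G_0$. We have $x=t_{ij}$, and Lemma 2 applies to $y$. ∎

**Theorem 2** *A two-connected graph $G$ with $\alpha(G)\le9$ is an obstruction if and only if it is a spanning subgraph of an inflation.*

**Proof.** Sufficiency follows from Lemma 3. Let $G$ be an obstruction with $\alpha(G)\le9$. By Corollary 1, it has a frame. In every frame, each thread has an interior vertex, since otherwise deleting that thread would leave a two-connected planar spanning subgraph.

An *outer neighbour* of a tip is a neighbour in $G$ that is not on its thread. By Lemma 2,

$$\text{every outer neighbour of a tip at }v_i\text{ is interior to a thread at }v_i. \tag{2}$$

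Consequently, tips at different branch vertices and on different threads are nonadjacent. Also, a vertex that is the tip at both ends of its thread has no outer neighbour.

Let $j,k,l$ be the neighbours of $i$, and suppose that $t_{ij}$ is adjacent to an interior vertex $y$ of $P_{ik}$. Replacing $v_it_{ij}$ by $t_{ij}y$ gives another frame; we call this a *slide*. The vertex $y$ becomes the branch vertex, $P_{ij}$ keeps its interior, and the segment $v_iP_{ik}y$ passes from $P_{ik}$ to $P_{il}$.

*First, we show that in every frame each outer neighbour of a tip at $v_i$ is a tip at $v_i$.* Otherwise, after relabelling, there is a frame in which $t_{14}$ is adjacent to an interior vertex $y\ne t_{15}$ of $P_{15}$. Among such frames, choose one minimizing
$$|P_{14}|+|P_{16}|+|P_{25}|+|P_{35}|.$$
Consider the following tips, one on each thread:
$$t_{24},\ t_{25},\qquad t_{35},\ t_{36},\qquad t_{41},\ t_{43},\qquad t_{61},\ t_{62},\qquad t_{51}.$$
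Only the four displayed pairs can be adjacent. If one of them is, a slide transfers an edge from $P_{25}$ to $P_{26}$, from $P_{35}$ to $P_{34}$, from $P_{14}$ to $P_{24}$, or from $P_{16}$ to $P_{36}$, respectively. This leaves $t_{14}$ and $P_{15}$ unchanged and decreases the sum, a contradiction. So the nine tips are independent.

The vertex $t_{15}$ differs from $t_{51}$, because $P_{15}$ has at least two interior vertices. By (2), it is nonadjacent to the other eight tips. Now slide along $t_{14}y$. In the new frame, the old $t_{15}$ is interior to $P_{16}$, while $t_{51}$ is still a tip at $v_5$. By (2), these two vertices are nonadjacent as well. Thus $\alpha(G)\ge10$, a contradiction.

*Next, in every frame at most one pair of tips at $v_i$ is adjacent.* Suppose that $t_{ij}$ is adjacent to both $t_{ik}$ and $t_{il}$, and slide along $t_{ij}t_{ik}$. The tip of $P_{il}$ at the new branch vertex is the old $v_i$. The edge from $t_{ij}$ to the old $t_{il}$ then contradicts the previous assertion.

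Now fix a frame $H$. If no two tips at $v_i$ are adjacent, put $B_i=\{v_i\}$. If $t_{ij}$ and $t_{ik}$ are adjacent, put
$$p_{ij}=t_{ij},\qquad p_{ik}=t_{ik},\qquad p_{il}=v_i,$$
and let $B_i$ be the triangle on these vertices. The sets $B_i$ are disjoint, since a tip with an outer neighbour is not a tip at both ends of its thread.

Let $R_{ij}=p_{ij}P_{ij}p_{ji}$, and let $C_{ij}$ be its interior. As for standard frames, any choice of one branch vertex in each $B_i$ gives a frame of $G$. Choose such a frame with $R_{ij}$ as a thread. It follows that $C_{ij}\neq\emptyset$, so our sets define an inflation $G^*$.

In this frame, the first interior vertex of $R_{ij}$ is a tip at $p_{ij}$, and any outer neighbour would be another tip there. If $|B_i|=1$, this is excluded by the definition of $B_i$. If $|B_i|=3$, it is excluded because the other two tips are already adjacent. Hence the first interior vertex of $R_{ij}$, and likewise the last, has no neighbour outside $R_{ij}$.

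Select one such vertex from each set $C_{ij}$. Two nonadjacent vertices in one of these sets, together with the selected vertices of the other eight, would form an independent set of size ten. So every $C_{ij}$ is a clique, and $G$ contains the graph $G_0$ of Lemma 3. An edge of $G$ outside $G^*$ would now contradict Lemma 3(ii). ∎

## 4 Obstructions with large minimum degree

The same graphs appear under a degree condition. The partition at the start of the proof follows Bohman, Frieze, Krivelevich and Martin [3].

**Theorem 3** *For every $\varepsilon>0$ there is $n_0$ such that a two-connected graph $G$ with $n\ge n_0$ and $\delta(G)\ge(1/10+\varepsilon)n$ is an obstruction if and only if it is a spanning subgraph of an inflation.*

**Proof.** Only necessity needs proof. Let $G$ be such an obstruction, with $n$ large.

Start with $Z=\emptyset$. While some component of $G-Z$ has a separating set of fewer than $\sqrt n$ vertices, add that set to $Z$. As long as $|Z|\le9\sqrt n$, every component has more than $n/10$ vertices. So the process stops within eight rounds, with components $U_1,\dots,U_r$, where $r\le9$.

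Each vertex of $Z$ has at least $n/90$ neighbours in some $U_i$; assign it to one such component. This gives a partition $V_1,\dots,V_r$ in which

$$\delta(G[V_i])\ge n/90,\quad\text{and deleting fewer than }\sqrt n\text{ vertices leaves }G[V_i]\text{ connected.} \tag{3}$$

Let $\widehat G$ arise from $G$ by making every $V_i$ a clique. Then $\alpha(\widehat G)\le9$. If $\widehat G$ is an obstruction, Theorem 2 finishes the proof. So assume that it has a two-connected planar spanning subgraph $H$, and choose one with the most edges.

*The graph $H$ has an edge inside each $V_i$.* Otherwise, all $H$-neighbours of the vertices of $U_i$ lie in $Z$. By Euler's formula, at most $2|Z|$ of these vertices have degree at least three in $H$, and those of degree two have at most $3|Z|$ different neighbourhoods. Since $|U_i|>5|Z|$, two vertices of $U_i$ have degree two and the same neighbours. They can be drawn side by side and joined, contrary to the choice of $H$.

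Mark one edge $h_i$ of $H$ inside each $V_i$. Among the two-connected planar subgraphs of $\widehat G$ containing all marked edges, choose $J$ with the fewest vertices, and then with the fewest edges. Every removable thread of $J$ contains a marked edge, so $\rho(J)\le9$. Lemma 1, applied to a cycle of $J$, gives $\mu(J)\le10$. Thus
$$\sum_{v\in V(J)}(\deg_Jv-2)\le18.$$
Let $W$ consist of the branch vertices of $J$ and the ends of the marked edges. Then $|W|\le36$, and $J-W$ consists of at most $45$ paths. None of them contains three vertices of one $V_i$, since it could then be shortened in $\widehat G$. Hence $J$ has fewer than $1000$ vertices.

In each $V_i\setminus V(J)$, we choose $O(\log n)$ disjoint pairs so that every other vertex of this set is adjacent in $G$ to both members of some pair. This can be done greedily. While only $O(\log n)$ vertices have been used, each vertex of $V_i$ has at least $n/100$ unused neighbours in $V_i$. By averaging, some unused pair then serves at least a fraction $10^{-5}$ of the vertices not yet served.

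Subdivide $h_i$ by the vertices of these pairs, placing the two members of each pair consecutively. The resulting graph $J'\subseteq\widehat G$ is planar and two-connected, and has $O(\log n)$ vertices and edges.

Replace in turn each edge of $J'$ inside a set $V_i$ by a shortest path of $G[V_i]$ that joins its ends and avoids all other vertices used so far. By (3), this path is sought in a connected graph of minimum degree at least $n/100$. Every vertex has at most three neighbours on a shortest path, so the path has at most $300$ vertices. The number of used vertices therefore remains $O(\log n)$, and we obtain a subdivision of $J'$ in $G$.

Finally, each remaining vertex $v$ is adjacent to both members of a chosen pair $x,y$. Add the ear $xvy$, drawn alongside the path that replaced $xy$. The result is a two-connected planar spanning subgraph of $G$, a contradiction. ∎

**Corollary 2** *For all sufficiently large $n$, every two-connected graph with $\delta\ge(n+4)/9$ has a two-connected planar spanning subgraph. For every $n\ge15$, there is an obstruction with $\delta=\lfloor(n+3)/9\rfloor$.*

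**Proof.** In an inflation, some $C_{ij}$ has at most $\lfloor(n-6)/9\rfloor$ vertices, and they have degree $|C_{ij}|+1\le\lfloor(n+3)/9\rfloor$. Apply Theorem 3 with $\varepsilon=1/90$. For the second assertion, take one-vertex joints and make the sets $C_{ij}$ as equal as possible. ∎

We do not know whether the first assertion holds for every $n$.

## 5 Facets arising from inflations of $K_{3,3}$

Let $G$ be a spanning subgraph of $K_n$, and let $F$ be its set of non-edges. The next theorem extends [5, Theorem 2] to all ten families and shows that the list is complete in the range of Theorems 2 and 3.

**Theorem 4** *If $G$ is an inflation, then $x(F)\ge1$ defines a facet of $P(K_n)$. Conversely, suppose that $G$ is two-connected and $x(F)\ge1$ defines a facet. If $F$ contains no $K_{10}$, or if $G$ satisfies the order and degree hypotheses of Theorem 3, then $G$ is an inflation.*

**Proof.** Let $G$ be an inflation. The inequality is valid by Lemma 3. Call a two-connected planar spanning subgraph of $K_n$ *tight* if it has exactly one edge in $F$. Let $c^Tx=c_0$ hold for all tight subgraphs. If two tight subgraphs differ only in an edge $h$, then $c_h=0$.

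We first show that $c$ vanishes on $G$. Take a standard frame $H$. The edge $t_{14}t_{25}$ belongs to $F$, and by Lemma 2 the graph
$$L^+=H-v_2t_{25}+t_{25}t_{14}$$
is tight. So is $L=L^+-v_1t_{14}$, which consists of the two-connected graph $H-P_{14}-P_{25}$ and an ear from $v_4$ to $v_5$. Hence $c$ vanishes on $v_1t_{14}$. By varying the standard frame and relabelling $K_{3,3}$, we see that $c$ vanishes on every edge inside a joint and on every edge from $p_{ij}$ to $C_{ij}$.

If $B_1$ and $B_2$ are one-vertex joints, then $L+v_1v_2$ is a subdivision of the triangular prism, with triangles $v_1v_2v_6$ and $v_3v_4v_5$. It is therefore tight. By symmetry, $c$ vanishes on all edges between one-vertex joints of the same class.

Next, choose $H$ with $R_{36}$ as a thread. In $L$, replace this path by the paths $p_{36}\,z\,p_{63}$ for all $z\in C_{36}$. The resulting graph is tight. It remains tight when we add $p_{36}p_{63}$ or any single edge inside $C_{36}$. By symmetry, this accounts for all remaining edges of $G$.

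By Lemma 3(i), every $f\in F$ lies in a tight subgraph, so $c_f=c_0$. Thus $c^Tx=c_0$ is a multiple of $x(F)=1$, and the tight subgraphs affinely span this hyperplane. A Hamilton cycle of $K_n$ through two edges of $F$ lies outside it. Hence $P(K_n)$ is full-dimensional and $x(F)\ge1$ defines a facet.

For the converse, validity implies that $G$ is an obstruction. By Theorem 2 or 3, it is a spanning subgraph of an inflation, whose set of non-edges $F^*$ satisfies $F^*\subseteq F$. On $P(K_n)$ we have $x(F)\ge x(F^*)\ge1$, so the facet defined by $F$ is contained in the facet defined by $F^*$. The two coincide, and full dimensionality gives $F=F^*$. ∎

The other family of [5] marks the limit of these classifications. Its graphs, built on $K_5$, have independence number ten and can have minimum degree $\lfloor(n+5)/10\rfloor$. They are not inflations, and they give facets [5, Theorem 1]. By the last paragraph of the proof, they are not even spanning subgraphs of inflations. Hence the number nine in Theorem 2 cannot be increased, and the constant $1/10$ in Theorem 3 cannot be decreased.
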